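\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{postulate}{Postulate}
\renewcommand{\thepostulate}{Q\arabic{postulate}}
\newtheorem{tool}{Tool}
\renewcommand{\thetool}{B\arabic{tool}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\W}{\mathcal W_2}
\newcommand{\dFR}{d_{\mathrm{FR}}}
\newcommand{\dHi}{d_{\mathrm H}}
\newcommand{\Nor}{\mathcal N}
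\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bfseries The Three Geometries of Belief-Cost}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
A belief is a probability measure on a Euclidean state space, and a cost of revision is a
distance between beliefs. Caraffa recently built such a cost on optimal transport, taking
transport as a postulate. We determine all the costs allowed by four postulates that mention no
coupling, likelihood ratio or tangent space. \textbf{Q1} \emph{(processing)}: $1$-Lipschitz maps
do not increase the cost. \textbf{Q2} \emph{(independence)}: the cost of two independent revisions
is some function of their two costs. \textbf{Q3} \emph{(units)}: rescaling the states rescales the
cost. \textbf{Q4} \emph{(small steps)}: the cost is a length metric. Among lower semicontinuous
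distances that are finite between non-degenerate coins, \emph{exactly three} satisfy these
postulates, up to a constant factor: the quadratic Wasserstein distance, the Fisher--Rao
distance, and Hilbert's projective metric. The theorem contains a uniqueness theorem for optimal
transport, exponent $2$ included, and a version of \v{C}encov's theorem with no Riemannian
hypothesis. It also shows that one geometry alone, Hilbert's, puts certainty at infinite distance.
The proof compares large tensor powers of beliefs and excludes the remaining candidates by two
shortcut constructions in high dimension.

\section{Introduction}

An agent that changes its mind moves from one probability measure to another. To say what the
move costs, one must choose a geometry on the space of measures, and three are in wide use.
Optimal transport charges for the displacement of mass \cite{AGS,Villani}. The Fisher--Rao
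geometry charges for statistical distinguishability \cite{Cencov}. Hilbert's projective metric,
familiar from filtering and matrix scaling, charges for the largest change of log-odds
\cite{Birkhoff,CohenFausti}. They come from different subjects and are defined by unrelated
formulas.

The second is justified by a theorem. \v{C}encov proved that, up to scale, it is the only
Riemannian metric on finite simplices that is invariant under statistical morphisms.
Caraffa \cite{Caraffa} seeks the analogous statement for the cost of revising a belief. He
postulates that this cost is a scalar price on optimal transport, and that information is
priced uniformly. The outcome is the Wasserstein metric multiplied by the Fisher information, a
geometry in which certainty is infinitely far away. As he stresses, the choice of transport is
an input of that construction, and the selection outside its conformal class is left open.

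We treat the selection problem with no ansatz on the form of the cost. Four structural
requirements turn out to leave three solutions, and these are the three classical geometries.

\smallskip\noindent\textbf{Plan.}
Section~\ref{sec:form} describes the result and Section~\ref{sec:setting} states the postulates.
Section~\ref{sec:char} proves the classification. Section~\ref{sec:cons} applies it to
belief-cost, Section~\ref{sec:disc} gives its limits, and Section~\ref{sec:related} compares it
with earlier work. The preparatory lemmas are proved in Appendix~\ref{app:proofs}.

\section{Proposed formulation}\label{sec:form}

\begin{center}\fbox{\parbox{0.92\linewidth}{\small
\begin{problem}\itshape
Find every length metric on beliefs that is compatible with the processing of states, with
independence, and with changes of unit.
\end{problem}}}\end{center}

\noindent The unknown is a distance $d$, given in every dimension. Two auxiliary unknowns come
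with it: an exponent $\theta$ and a function $F$, defined by
\[
 d(a_\#p,a_\#q)=a^\theta d(p,q),\qquad
 d(p\otimes p',q\otimes q')=F\bigl(d(p,q),d(p',q')\bigr),
\]
where $a_\#$ is the pushforward by $x\mapsto ax$. Neither is prescribed. The answer is
\[
 \boxed{\;d=c\,\W,\qquad d=c\,\dFR,\qquad\text{or}\qquad d=c\,\dHi\qquad(c>0).\;}
\]
At $c=1$ the three solutions compare as follows.
\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
 & Wasserstein $\W$ & Fisher--Rao $\dFR$ & Hilbert $\dHi$\\
\midrule
Exponent $\theta$ & $1$ & $0$ & $0$\\
Rule $F=F(s,t)$ & $F^2=s^2+t^2$ & $\cos\frac F2=\cos\frac s2\cos\frac t2$ & $F=s+t$\\
$d(\delta_x,\delta_y)$, $x\ne y$ & $|x-y|$ & $\pi$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
The classification consists of three characterizations:
\begin{itemize}
\item a cost that \textbf{depends on the unit} of the states is Wasserstein
 (Theorem~\ref{thm:W});
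\item a \textbf{unit-free, bounded} cost is Fisher--Rao (Theorem~\ref{thm:FR});
\item a \textbf{unit-free, unbounded} cost is Hilbert (Theorem~\ref{thm:H}).
\end{itemize}

\begin{center}\fbox{\parbox{0.92\linewidth}{\small
\textbf{Scope of the characterization.} Besides Q1--Q4, we assume that $d$ is lower
semicontinuous and that changing the odds of a coin has finite cost. Infinite distances are
otherwise allowed. No differentiability, convexity or integral representation is assumed.
}}\end{center}

\section{Setting}\label{sec:setting}

\subsection{Definitions and setting assumptions}

A \emph{belief} is an element of $\Ptwo(\R^n)$, the Borel probability measures with finite second
moment, for some $n\ge1$. A \emph{certainty} is a Dirac mass. Products
$\R^n\times\R^m=\R^{n+m}$ carry the Euclidean norm. A map is \emph{short} if it is $1$-Lipschitz.
The \emph{coins} are the beliefs on $\R$
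\[
 b_u=(1-u)\delta_0+u\delta_1\quad(0\le u\le1),\qquad
 B_x=b_{e^x/(1+e^x)}\quad(x\in\R).
\]
Thus $B_x$ is the coin with log-odds $x$. Two measures $p,q$ are \emph{comparable} if
$C^{-1}p\le q\le Cp$ for some $C<\infty$.

\begin{definition}[the three distances]
\begin{gather*}
 \W(p,q)^2=\min_{X\sim p,\,Y\sim q}\mathbb E|X-Y|^2,\qquad
 \dFR(p,q)=2\arccos\int\sqrt{\dd p\,\dd q},\\
 \dHi(p,q)=\ln\inf\{C:p\le Cq\}+\ln\inf\{C:q\le Cp\}.
\end{gather*}
\end{definition}
\noindent For comparable $p,q$, the distance $\dHi(p,q)$ is the essential oscillation of
$\ln(\dd p/\dd q)$. Otherwise it is infinite. In particular $\dHi(B_x,B_y)=|x-y|$.

\begin{definition}[cost]\label{def:cost}
A \emph{cost} is a family of metrics $d$ on the spaces $\Ptwo(\R^n)$, $n\ge1$, with values in
$[0,\infty]$, such that:
\begin{enumerate}
\item[(a)] $d(p,q)\le\liminf_k d(p_k,q_k)$ whenever beliefs $p_k,q_k$ converge narrowly to
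 beliefs $p,q$;
\item[(b)] $d(b_u,b_v)<\infty$ for $0<u,v<1$.
\end{enumerate}
We write $\rho(u,v)=d(b_u,b_v)$.
\end{definition}

\subsection{The four postulates}

\begin{postulate}[processing]
For every short map $f:\R^n\to\R^m$, $d(f_\#p,f_\#q)\le d(p,q)$.
\end{postulate}

\noindent Viewing the world through a sensor that does not amplify cannot make a revision more
expensive. Requiring this for all measurable maps would erase the geometry of the states, and
transport with it.

\begin{postulate}[independence]
There is a function $F$, defined on pairs of values of $d$, such that
$d(p\otimes p',q\otimes q')=F(d(p,q),d(p',q'))$ for all $p,q\in\Ptwo(\R^n)$,
$p',q'\in\Ptwo(\R^m)$ and all $n,m$.
\end{postulate}

\noindent Two revisions of equal cost thus keep equal cost when the same unrelated revision is
made alongside each.

\begin{postulate}[units]
For each $a>0$ there is $\lambda(a)\in(0,\infty)$ such that
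$d(a_\#p,a_\#q)=\lambda(a)\,d(p,q)$ for all $p,q$.
\end{postulate}

\begin{postulate}[small steps]
If $d(p,q)<\infty$ and $\eps>0$, there are beliefs $p=p_0,\dots,p_k=q$ with
$d(p_{i-1},p_i)\le\eps$ for all $i$ and $\sum_i d(p_{i-1},p_i)\le d(p,q)+\eps$.
\end{postulate}

\noindent Every distance defined as an infimum of lengths of curves satisfies Q4.

\subsection{The cost class}

A cost is \emph{admissible} if it satisfies Q1--Q4. From now on $d$ is an admissible cost, unless
stated otherwise. If $t=d(p,q)$, we put
\[
 t^{[N]}=d(p^{\otimes N},q^{\otimes N}).
\]
By Q2 this depends only on $t$ and $N$.

\section{Characterizations}\label{sec:char}

\begin{theorem}[the three geometries]\label{thm:main}
The admissible costs are exactly the positive multiples of $\W$, of $\dFR$ and of $\dHi$.
\end{theorem}

\subsection{Borrowed tools}

\begin{tool}[the three distances are admissible]\label{B:three}
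This collects standard facts \cite{AGS,Villani,vEH,CohenFausti}. The three distances are narrowly
lower semicontinuous metrics, finite between non-degenerate coins and contracted by short maps.
Their exponents and product rules are those tabulated in Section~\ref{sec:form}. Geodesics are
given, respectively, by displacement interpolation, by the arc of great circle between the square
roots of the densities, and by the normalized measures $p^{1-t}q^t$.
\end{tool}

\begin{tool}[Kirszbraun \cite{Kirszbraun}]\label{B:K}
A short map from a subset of $\R^n$ to $\R^m$ has a short extension to $\R^n$.
\end{tool}

\begin{tool}[Ling \cite{Ling}]\label{B:Ling}
Let $\Delta\in(0,\infty]$, and let $F:[0,\Delta]^2\to[0,\Delta]$ be continuous, associative and
nondecreasing in each variable, with neutral element $0$ and $F(t,t)>t$ for $0<t<\Delta$. Then
there is a continuous strictly increasing $\phi:[0,\Delta]\to[0,\infty]$ with $\phi(0)=0$ and
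$\phi(F(s,t))=\min\{\phi(s)+\phi(t),\phi(\Delta)\}$.
\end{tool}

Let $R_t(p\|q)=\frac1{t-1}\ln\int(\dd p/\dd q)^t\,\dd q$ be the R\'enyi divergence of a
comparable pair, extended by continuity to $t=1$ and $t=\infty$. It is additive on products,
contracted by Markov kernels and nondecreasing in $t$ \cite{vEH}. We put
$S_t(p,q)=R_t(p\|q)+R_t(q\|p)$, so that $S_\infty=\dHi$.

\begin{tool}[Mu, Pomatto, Strack and Tamuz {\cite[Theorem~2]{MPST}}]\label{B:MPST}
Let $D$ assign a value in $[0,\infty]$ to each pair of probability measures on each Polish space,
with $D(p,p)=0$. Suppose that $D$ is additive on products, does not increase under measurable
maps, and is finite on comparable pairs. Then there are finite Borel measures $\mu_0,\mu_1$ on
$[\frac12,\infty]$ such that, on comparable pairs,
\[
 D(p,q)=\int R_t(p\|q)\,\mu_0(\dd t)+\int R_t(q\|p)\,\mu_1(\dd t).
\]
\end{tool}

\subsection{What holds for every candidate}\label{sec:every}

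The five lemmas below are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[scaling and noise]\label{lem:basic}
\emph{(a)} $\lambda(a)=a^\theta$ for some $\theta\ge0$. Hence an $L$-Lipschitz map, $L>0$,
multiplies $d$ by at most $L^\theta$.

\emph{(b)} $F$ is symmetric and associative, $F(t,0)=t$, and $\max(s,t)\le F(s,t)\le s+t$.

\emph{(c)} Let $p,q$ be carried by a compact set $A$, and let $f$ be a random $L$-Lipschitz map
from $A$ to $\R^m$. If $\mathbb E f_\#p$ and $\mathbb E f_\#q$ are beliefs, their distance is at
most $L^\theta d(p,q)$.
\end{lemma}

\begin{lemma}[simulation by a coin]\label{lem:coin}
\emph{(a)} If $p_0,p_1$ have a coupling with $|X_0-X_1|\le L$ almost surely, and
$p_u=(1-u)p_0+up_1$, then $d(p_u,p_v)\le L^\theta\rho(u,v)$.

\emph{(b)} $\rho(1-u,1-v)=\rho(u,v)$; $\rho(au,av)\le\rho(u,v)$ for $0\le a\le1$; and
$\rho(u',v')\le\rho(u,v)$ for $u\le u'\le v'\le v$.

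\emph{(c)} If $p,q$ are carried by a set of diameter at most $L$ and $\dHi(p,q)=h<\infty$, then
$d(p,q)\le L^\theta d(B_{-h},B_h)<\infty$.
\end{lemma}

We say that \emph{coins are straight} if $d(B_x,B_y)=|G(x)-G(y)|$ for some odd, continuous,
strictly increasing $G:\R\to\R$. We then put $g(u)=G(\ln\frac u{1-u})$, so that
$\rho(u,v)=|g(u)-g(v)|$ on $(0,1)^2$.

\begin{lemma}[straight coins]\label{lem:straight}
If $\theta=0$ or $\rho(0,1)=\infty$, coins are straight. If coins are straight, there is
$C_0<\infty$ such that, in every dimension,
\begin{equation}\label{eq:dom}
 d(p,q)\le C_0\,L^\theta\,\dHi(p,q)
\end{equation}
whenever $p,q$ are carried by a set of diameter at most $L$.
\end{lemma}

\begin{lemma}[power rule]\label{lem:power}
Suppose that every $t\in[0,\infty)$ is a value of $d$, that $F$ is nondecreasing on
$[0,\infty)^2$, and that $t^{[N]}=a_Nt$ for an unbounded sequence $(a_N)$. Then there is
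$r\in[1,\infty)$ with $a_N=N^{1/r}$ and
\begin{equation}\label{eq:power}
 F(s,t)^r=s^r+t^r\qquad(0\le s,t<\infty).
\end{equation}
\end{lemma}

The last lemma concerns beliefs on the \emph{staircase}
$\{\sigma_0,\dots,\sigma_M\}\subset\R^M$, where $\sigma_k$ has $k$ ones followed by zeros. Thus
$|\sigma_k-\sigma_l|^2=|k-l|$. For a positive sequence $\alpha=(\alpha_0,\dots,\alpha_M)$, let
$P^\alpha_x$ give $\sigma_k$ a mass proportional to $\alpha_ke^{kx}$, and put
\[
 d_\alpha(x,y)=d(P^\alpha_x,P^\alpha_y)<\infty,\qquad Z_\alpha(x)=\sum_k\alpha_ke^{kx}.
\]

\begin{lemma}[staircases]\label{lem:stair}
Let $\alpha,\beta$ be finite positive log-concave sequences.

\emph{(a)} The convolution $\alpha*\beta$ is log-concave, and
$d_{\alpha*\beta}=F(d_\alpha,d_\beta)$.

\emph{(b)} $\alpha_k\le\inf_x e^{-kx}Z_\alpha(x)\le(M+1)\alpha_k$ for $0\le k\le M$.
\end{lemma}

\subsection{Two shortcuts}

The main difficulty is the family of hypothetical costs that obey a power rule and put
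certainty at infinite distance. They are indexed by the two exponents $r$ and $\theta$. The next
proposition reduces these exponents to a single pair.

\begin{proposition}\label{prop:short}
Suppose that coins are straight and that \eqref{eq:power} holds with $r\in[1,\infty)$ and
$r\theta<2$. Then $r=1$ and $\theta=0$.
\end{proposition}

\begin{proof}[Proof that $r=1$]
Suppose $r>1$. We split $2N$ tosses of $B_x$, up to a negligible error, into $N$ tosses of a
shifted coin and an independent remainder. Unless the two factors move at proportional speeds as
$x$ varies, strict convexity of $\ell_r$ gives a shortcut.

\emph{Step 1: the splitting.} Fix $0<\zeta<\ln2$ and put
\[
 \Lambda(x)=\ln(1+e^x),\qquad \Lambda_1(x)=2\Lambda(x)-\Lambda(x+\zeta).
\]
Since $|(\ln\Lambda'')'|\le1$, we have $\Lambda_1''\ge(2-e^\zeta)\Lambda''>0$. The derivative
$\Lambda_1'$ increases from $0$ to $1$, with $\Lambda_1'(x)\le2e^x$ and
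$1-\Lambda_1'(x)\le2e^{-x}$. Also $\Lambda_1-\Lambda$ is bounded. The Legendre transform
$I(t)=\sup_x(tx-\Lambda_1(x))$ is therefore convex and continuous on $[0,1]$, and
\[
 |I'(t)|\le\ln\frac2{t(1-t)}\qquad(0<t<1).
\]
So $NI$ varies by $O(\ln N)$ on each subinterval of length $1/N$. Define the log-concave sequences
\[
 \alpha_k=\binom Nk e^{k\zeta},\quad \beta_k=e^{-NI(k/N)}\quad(0\le k\le N),\qquad
 \gamma_k=\binom{2N}k\quad(0\le k\le2N).
\]
Each term of $Z_\beta(x)$ is at most $e^{N\Lambda_1(x)}$. Conversely, let $t=\Lambda_1'(x)$, and
take $k=\lceil Nt\rceil$ if $x\ge0$ and $k=\lfloor Nt\rfloor$ if $x<0$. Then
\[
 kx-NI(k/N)\ge Ntx-NI(t)-O(\ln N)=N\Lambda_1(x)-O(\ln N).
\]
Hence $\ln Z_\beta=N\Lambda_1+O(\ln N)$, and so $\ln Z_{\alpha*\beta}=\ln Z_\gamma+O(\ln N)$,
uniformly in $x$. By Lemma~\ref{lem:stair}(b),
$\ln(\alpha*\beta)_k=\ln\gamma_k+O(\ln N)$ uniformly in $k$. The staircase has diameter
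$\sqrt{2N}$, so \eqref{eq:dom} and $r\theta<2$ give
\begin{equation}\label{eq:split}
 d(P^{\alpha*\beta}_x,P^\gamma_x)=O(N^{\theta/2}\ln N)=o(N^{1/r}).
\end{equation}

\emph{Step 2: proportional speeds.} The sequences $\alpha$ and $\gamma$ are convolution powers
of $(1,e^\zeta)$ and $(1,1)$. For $x<y$, Lemma~\ref{lem:stair}(a) gives
\begin{align*}
 d_\gamma(x,y)^r&=2N\bigl(G(y)-G(x)\bigr)^r,\\
 d_{\alpha*\beta}(x,y)^r&=N\bigl(G(y+\zeta)-G(x+\zeta)\bigr)^r+d_\beta(x,y)^r.
\end{align*}
By \eqref{eq:split}, $N^{-1/r}d_\beta(x,y)$ converges to a limit $\eta(x,y)$, which satisfies the
triangle inequality. Moreover the vector
\[
 V(x,y)=\bigl(G(y+\zeta)-G(x+\zeta),\ \eta(x,y)\bigr)\in[0,\infty)^2
\]
has norm $\|V(x,y)\|_r=2^{1/r}(G(y)-G(x))$. For $x<y<z$ it follows that
\[
 \|V(x,z)\|_r\le\|V(x,y)+V(y,z)\|_r\le\|V(x,y)\|_r+\|V(y,z)\|_r=\|V(x,z)\|_r .
\]
As $r>1$, the vectors $V(x,y)$ and $V(y,z)$ are proportional. So the ratio
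\[
 \frac{G(y+\zeta)-G(x+\zeta)}{G(y)-G(x)}
\]
is the same for adjacent intervals $(x,y)$ and $(y,z)$. Any two intervals are linked by a chain
of adjacent ones, so the ratio is constant. On $(-\zeta,0)$ it equals $1$, because $G$ is odd.
Thus $G(x+\zeta)=G(x)+G(\zeta)$, and $G(x)=\kappa x+O(1)$ with $\kappa>0$.

\emph{Step 3: contradiction.} The short map $x\mapsto\min_ix_i$ sends $b_u^{\otimes N}$ to
$b_{u^N}$. Therefore
\[
 \kappa N\ln2-O(1)\le\rho(4^{-N},2^{-N})\le N^{1/r}\rho(\tfrac14,\tfrac12),
\]
which is impossible for $r>1$.
\end{proof}

\begin{proof}[Proof that $\theta=0$]
We now know that $r=1$. Suppose $0<\theta<2$. We rotate a belief on an $N$-dimensional torus in
$N$ steps, each of which exchanges mass only over a short range.

Let $p$ be the belief on the unit circle of $\mathbb C=\R^2$ with density proportional to
$e^{\cos\varphi}$, and let $q\ne p$ be its rotation by the angle $1$. For $j\in\mathbb Z$, let
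$P_j$ be $p^{\otimes N}$ with every coordinate rotated by $j/N$. All the $P_j$ live on a torus of
diameter $2\sqrt N$, and
\begin{equation}\label{eq:rot}
 P_i\le e^{|i-j|}P_j,\qquad d(P_0,P_N)=N\,d(p,q),
\end{equation}
where $d(p,q)<\infty$ by \eqref{eq:dom}. Let $M=\lceil\ln N\rceil$, $N\ge2$, and let
$w=(w_i)_{|i|\le M}$ be the probability vector proportional to $e^{-2|i|}$. Let $w'$ be its
cyclic shift: $w'_i=w_{i-1}$ for $i>-M$, and $w'_{-M}=w_M$. Put
\[
 A_j=\sum_{|i|\le M}w_iP_{j+i},\qquad A'_j=\sum_{|i|\le M}w'_iP_{j+i}.
\]
We bound the links of the chain $P_0,A_0,A'_0,A_1,A'_1,\dots,A_N,P_N$.

\emph{The two ends.} By \eqref{eq:rot}, $\dHi(P_j,A_j)\le2M$. By \eqref{eq:dom},
$d(P_j,A_j)=O(N^{\theta/2}M)$.

\emph{From $A_j$ to $A'_j$.} View $w,w'$ as beliefs on $\{i/\sqrt N:|i|\le M\}\subset\R$. They
satisfy $\dHi(w,w')\le4$. Draw $X\sim P_j$, and send $i/\sqrt N$ to the point $X$ with every
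coordinate rotated by $i/N$. Since $|X|=\sqrt N$, this random map is short. It sends $(w,w')$ to
$(A_j,A'_j)$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:dom},
\[
 d(A_j,A'_j)\le4C_0\,(2M/\sqrt N)^\theta .
\]

\emph{From $A'_j$ to $A_{j+1}$.} We have $A_{j+1}-A'_j=w_M(P_{j+M+1}-P_{j-M})$, and both
$A_{j+1}$ and $A'_j$ dominate $w_0P_{j+1}$. By \eqref{eq:rot} and $w_M=e^{-2M}w_0$, each is at
most $1+e^{1-M}$ times the other. By \eqref{eq:dom},
$d(A'_j,A_{j+1})=O(N^{\theta/2}e^{-M})=O(N^{\theta/2-1})$.

Summing,
\[
 N\,d(p,q)=O\bigl(N^{\theta/2}\ln N+N^{1-\theta/2}(\ln N)^\theta\bigr)=o(N).
\]
Thus $d(p,q)=0$, a contradiction.
\end{proof}

\subsection{Characterization I: the Wasserstein distance}

\begin{theorem}\label{thm:W}
If $\theta>0$, then $d=c\,\W$ for some $c>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the power rule.} By dilating a pair of coins, we see that every $t\in[0,\infty)$ is
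a value of $d$. Dilating both factors of a product shows that $F$ is homogeneous of degree one,
so $t^{[N]}=a_Nt$. Shrinking one factor is a short map, so $F$ is nondecreasing.

Let $p\ne q$ with $d(p,q)<\infty$. We use the statistic of Gozlan \cite{Gozlan},
\[
 T_N(x_1,\dots,x_N)=\W\Bigl(\frac1N\sum_i\delta_{x_i},\,p\Bigr),
\]
which is $N^{-1/2}$-Lipschitz. Empirical measures converge almost surely in $\W$. So the images
of $p^{\otimes N}$ and $q^{\otimes N}$ under $T_N$ converge narrowly to $\delta_0$ and
$\delta_{\W(p,q)}$. By semicontinuity,
\begin{equation}\label{eq:lower}
 \rho(0,1)\,\W(p,q)^\theta\le\liminf_N\ a_NN^{-\theta/2}\,d(p,q).
\end{equation}
The left side is positive, so $(a_N)$ is unbounded. Lemma~\ref{lem:power} gives
\eqref{eq:power}, and \eqref{eq:lower} gives $r\theta\le2$.

\emph{Step 2: the lower bound.} If $\rho(0,1)=\infty$, then $r\theta<2$ by \eqref{eq:lower}, and
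coins are straight by Lemma~\ref{lem:straight}. Proposition~\ref{prop:short} would give
$\theta=0$. Hence $\rho(0,1)<\infty$, and we normalize it to $1$. Since $\delta_0^{\otimes N}$
and $\delta_1^{\otimes N}$ are Dirac masses at distance $\sqrt N$, we get $a_N=N^{\theta/2}$. Now
\eqref{eq:lower} reads $d\ge\W^\theta$.

\emph{Step 3: moving a small mass is cheap.} For $0<\eps\le\frac12$, consider the beliefs
$b_\eps\otimes\delta_0$ and $b_{1-\eps}\otimes b_\eps$ on the vertices of the unit square. The
first can be transported to the second with no move longer than $1$. Indeed, move mass $\eps^2$
from $(0,0)$ to $(0,1)$ and mass $(1-\eps)\eps$ from $(1,0)$ to $(1,1)$, and rearrange the rest
between $(0,0)$ and $(1,0)$. By Lemma~\ref{lem:coin}(a) and \eqref{eq:power},
\[
 \rho(\eps,1-\eps)^r+\rho(0,\eps)^r\le1 .
\]
Semicontinuity gives $\liminf_{\eps\to0}\rho(\eps,1-\eps)\ge1$. Hence $\rho(0,\eps)\to0$.

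\emph{Step 4: the upper bound.} Suppose that $p,q$ are carried by a set of diameter at most $L$.
Then $d(p,q)\le L^\theta$. Fix $s>\W(p,q)$, and let $(X,Y)$ consist of $N$ independent copies of an
optimal coupling. The event $\{|X-Y|\le s\sqrt N\}$ has probability $1-\eps_N\to1$. Let $P,Q$ be
the laws of $X,Y$ conditioned on it. Lemma~\ref{lem:coin}(a) gives
\[
 d(P,Q)\le(s\sqrt N)^\theta,\qquad
 d(P,p^{\otimes N}),\ d(Q,q^{\otimes N})\le(L\sqrt N)^\theta\rho(0,\eps_N).
\]
Dividing by $a_N=N^{\theta/2}$, we find $d(p,q)\le s^\theta+2L^\theta\rho(0,\eps_N)$. By Step~3,
$d(p,q)\le\W(p,q)^\theta$. For general beliefs, project onto large balls, which does not increase
$\W$, and use semicontinuity. Thus $d=\W^\theta$.

\emph{Step 5: the exponent.} The triangle inequality for $\delta_0,\delta_1,\delta_2$ gives
$\theta\le1$. Take a chain from $\delta_0$ to $\delta_1$ as in Q4, with steps of cost $t_i$. The
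triangle inequality for $\W$ gives $1\le\sum t_i^{1/\theta}\le\eps^{1/\theta-1}(1+\eps)$. Letting
$\eps\to0$ forces $\theta=1$.
\end{proof}

\subsection{Characterization II: the Fisher--Rao distance}

In this subsection and the next, $\theta=0$. Coins are then straight. Put $\Delta=\rho(0,1)$. By
semicontinuity and Lemma~\ref{lem:coin}(b), $\Delta=\lim_{h\to\infty}2G(h)$.

\begin{lemma}[reduction to R\'enyi divergences]\label{lem:renyi}
Let $\theta=0$.

\emph{(a)} We have $d\le\Delta$, and $d$ is determined by its values on comparable pairs.

\emph{(b)} There are an increasing homeomorphism $\phi:[0,\Delta]\to[0,\infty]$ and a finite
nonzero measure $\mu$ on $[\frac12,\infty]$ such that $\phi(F(s,t))=\phi(s)+\phi(t)$ and
\begin{equation}\label{eq:rep}
 D(p,q):=\phi(d(p,q))=\int S_t(p,q)\,\mu(\dd t)\qquad\text{for comparable }p,q.
\end{equation}

\emph{(c)} If $\Delta<\infty$, then $\mu$ is carried by $[\frac12,A]$ for some $A<\infty$.
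\end{lemma}

\begin{proof}
Every Lipschitz map contracts $d$. A Borel map between Euclidean spaces is a $(p+q)$-almost
everywhere limit of Lipschitz maps. By semicontinuity it contracts $d$ too, provided the images
are beliefs. Every Polish space has a Borel injection $\iota$ into $[0,1]$, and $\iota$ has a
Borel left inverse. So $d(p,q):=d(\iota_\#p,\iota_\#q)$ does not depend on $\iota$ and extends $d$
to all Polish spaces. The extension satisfies Q2 and is contracted by measurable maps. Since
$F(t,0)=t$, these maps may also use an independent random input.

(a) Any pair is the image of $(\delta_0,\delta_1)$ under such a random map, so $d\le\Delta$.
Next, replace the state, with probability $\eps$, by an independent draw from $\frac12(p+q)$. This
sends $(p,q)$ to a comparable pair $(p_\eps,q_\eps)$. Contraction and semicontinuity give
$d(p,q)=\lim_{\eps\to0}d(p_\eps,q_\eps)$.

(b) The pairs $(B_{-h},B_h)$ realize each value $2G(h)\in[0,\Delta)$. By
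Lemma~\ref{lem:coin}(c), every comparable pair has cost less than $\Delta$. Hence $F$ maps
$[0,\Delta)^2$ into $[0,\Delta)$. We check the hypotheses of \ref{B:Ling} on these pairs.

If $h\le h'$, then $(B_{-h},B_h)$ is the image of $(B_{-h'},B_{h'})$ under a random flip.
Applying the flip to one factor shows that $F$ is nondecreasing. With $s=2G(h)$ and $s'=2G(h')$,
the triangle inequality gives
\[
 F(s',t)-F(s,t)\le d(B_{-h'},B_{-h})+d(B_h,B_{h'})=s'-s.
\]
So $F$ is continuous on $[0,\Delta)^2$. It is continuous on the rest of $[0,\Delta]^2$ because
$\max(s,t)\le F(s,t)\le\Delta$. Finally, for $h>0$ and odd $N$, a majority vote sends
$(B_{-h}^{\otimes N},B_h^{\otimes N})$ to $(B_{-h_N},B_{h_N})$ with $h_N\to\infty$. Thus
$t^{[N]}\to\Delta$ for $0<t<\Delta$, which excludes $F(t,t)=t$.

Tool~\ref{B:Ling} now provides $\phi$, and $\phi(\Delta)=\infty$ because $F$ preserves
$[0,\Delta)$. So $D=\phi\circ d$ satisfies the hypotheses of \ref{B:MPST}. As $D$ is symmetric,
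\eqref{eq:rep} holds with $\mu=\frac12(\mu_0+\mu_1)$.

(c) If $\mu([2,\infty])>0$, then $D(b_u,b_{1/2})\to\infty$ as $u\to0$, so
$\rho(u,\frac12)\to\Delta$. But $\rho(u,\frac12)=-g(u)\to\Delta/2$. Hence $\Delta=\infty$.
\end{proof}

\begin{theorem}\label{thm:FR}
Let $\theta=0$. If $\mu$ is carried by $[\frac12,A]$ for some $A<\infty$, and in particular if $d$
is bounded, then $d=c\,\dFR$ for some $c>0$.
\end{theorem}

\begin{proof}
Fix $u\in(0,1)$. As $v\to u$, Taylor expansion gives
$S_t(b_u,b_v)\sim t\,(v-u)^2/(u(1-u))$ for each finite $t$. Since $S_t\le S_A$ on the support of
$\mu$, dominated convergence yields
\begin{equation}\label{eq:local}
 \phi\bigl(|g(v)-g(u)|\bigr)\sim m_1\,\frac{(v-u)^2}{u(1-u)},\qquad m_1=\int t\,\mu(\dd t).
\end{equation}
The monotone function $g$ is differentiable at some point. Reading \eqref{eq:local} at that point
shows that $\phi^{-1}(s)/\sqrt s$ has a limit $\kappa\in[0,\infty)$ as $s\downarrow0$. Reading it
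at an arbitrary point then gives $g'(u)=\kappa\sqrt{m_1/(u(1-u))}$ everywhere. Hence $\kappa>0$
and
\[
 g(u)=2c\arcsin\sqrt u+\text{const},\qquad c=\kappa\sqrt{m_1}.
\]

Now fix $v\in(0,1)$ and let $u\downarrow0$. Then $S_t(b_u,b_v)$ increases to $-\ln(1-v)/(1-t)$ if
$t<1$, and to $\infty$ if $t\ge1$. The left side of \eqref{eq:rep} tends to
$\phi(2c\arcsin\sqrt v)$, which is finite because $2c\arcsin\sqrt v<c\pi=\Delta$. So $\mu$ is
carried by $[\frac12,1)$, and
\begin{equation}\label{eq:edge}
 \phi(2c\arcsin\sqrt v)=-m_2\ln(1-v),\qquad m_2=\int\frac{\mu(\dd t)}{1-t}<\infty.
\end{equation}
Let $v\to0$ and use $\phi(s)\sim s^2/\kappa^2$. This gives $m_2=4m_1$, that is,
\[
 0=\int\Bigl(\frac1{1-t}-4t\Bigr)\mu(\dd t)=\int\frac{(2t-1)^2}{1-t}\,\mu(\dd t).
\]
Therefore $\mu=\frac12m_2\,\delta_{1/2}$, and \eqref{eq:rep} becomes
$\phi(d)=-2m_2\ln\cos(\dFR/2)$. By \eqref{eq:edge} the right side equals $\phi(c\,\dFR)$. So
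$d=c\,\dFR$ on comparable pairs, and on all pairs by Lemma~\ref{lem:renyi}(a).
\end{proof}

\subsection{Characterization III: the Hilbert metric}

\begin{theorem}\label{thm:H}
If $\theta=0$ and $d$ is unbounded, then $d=c\,\dHi$ for some $c>0$.
\end{theorem}

\begin{proof}
Here $\Delta=\infty$, so $g(u)\to-\infty$ as $u\to0$. By Theorem~\ref{thm:FR},
$\mu((A,\infty])>0$ for every $A<\infty$.

\emph{Step 1: rare events.} Fix $N$. We claim that, along any sequence of pairs $0<u<v$ with
$v\to0$ and $D(b_u,b_v)$ bounded,
\begin{equation}\label{eq:rare}
 N\,D(b_u,b_v)-D(b_{u^N},b_{v^N})\longrightarrow0 .
\end{equation}
It suffices to show that $E_t=N\,S_t(b_u,b_v)-S_t(b_{u^N},b_{v^N})$ tends to $0$ uniformly in $t$.
Put $\ell=\ln(v/u)$. For all $t$ we have $0\le R_t(b_u\|b_v)\le\ln\frac{1-u}{1-v}=O(v)$, and for
$1<t<\infty$,
\begin{equation}\label{eq:Rt}
 R_t(b_v\|b_u)=\frac1{t-1}\ln\Bigl(v\,e^{(t-1)\ell}+(1-v)^t(1-u)^{1-t}\Bigr).
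\end{equation}

Since $\mu((A,\infty])\,R_A(b_v\|b_u)\le D(b_u,b_v)$, formula \eqref{eq:Rt} shows that
$ve^{a\ell}$ is bounded for every $a>0$. Then $(ve^{a\ell})^2=v\cdot ve^{2a\ell}\to0$. By
\eqref{eq:Rt} again, $S_A(b_u,b_v)\to0$ for every finite $A>1$. As $b_{u^N}$ is the image of
$b_u^{\otimes N}$ under $x\mapsto\min_ix_i$,
\[
 0\le E_t\le N\,S_A(b_u,b_v)\to0\qquad(t\le A).
\]

For large $t$, compare the sum in \eqref{eq:Rt} with its larger term. Uniformly in
$t\in[2,\infty]$,
\[
 \Bigl|S_t(b_u,b_v)-\Bigl(\ell+\frac{\ln v}{t-1}\Bigr)_+\Bigr|\le\frac{\ln2}{t-1}+O(v).
\]
The positive part is multiplied by exactly $N$ when $(u,v)$ is replaced by $(u^N,v^N)$. Hence
$\limsup\,\sup_t|E_t|\le(N+1)\ln2/(A-1)$ for every $A\ge2$, which proves \eqref{eq:rare}.

\emph{Step 2: the power rule.} Let $s,s'>0$. As $g$ is continuous and unbounded below, we can
choose $u<v<w$ with $w\to0$, $\rho(u,v)=s$ and $\rho(v,w)=s'$. By \eqref{eq:rare} and
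$\phi(t^{[N]})=N\phi(t)$,
\[
 \rho(u^N,v^N)\to s^{[N]},\qquad \rho(v^N,w^N)\to(s')^{[N]},\qquad
 \rho(u^N,w^N)\to(s+s')^{[N]}.
\]
Coins are straight, so the third quantity is the sum of the first two. Thus $t\mapsto t^{[N]}$ is
additive and nonnegative, hence linear. Its slope $\phi^{-1}(N\phi(1))$ is unbounded in $N$.
Lemma~\ref{lem:power} gives \eqref{eq:power}, and Proposition~\ref{prop:short} gives $r=1$.

\emph{Step 3: the measure.} Now $F(s,t)=s+t$, so $\phi$ is linear, and we may take $\phi(t)=t$.
For $x<y$, \eqref{eq:rep} reads
\[
 G(y)-G(x)=c\,(y-x)+\int_{[1/2,\infty)}S_t(B_x,B_y)\,\mu(\dd t),\qquad c=\mu(\{\infty\}).
\]
The integrand is at most $y-x$, and it is $O((y-x)^2)$ for each finite $t$. By dominated
convergence $G'=c$ everywhere. So the integral vanishes, and $\mu$ has no mass on
$[\frac12,\infty)$. Hence $d=c\,\dHi$ on comparable pairs, and on all pairs by
Lemma~\ref{lem:renyi}(a).
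\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three distances are admissible by \ref{B:three}. Conversely,
Theorems~\ref{thm:W}, \ref{thm:FR} and~\ref{thm:H} cover every admissible cost.
\end{proof}

\section{Consequences: transport, certainty and evidence}\label{sec:cons}

\begin{corollary}[transport is forced]\label{cor:transport}
If an admissible cost satisfies $d(\delta_0,\delta_1)\ne d(\delta_0,\delta_2)$, it is a multiple
of $\W$.
\end{corollary}

\noindent This is read off the table in Section~\ref{sec:form}. Under Q1--Q4, charging more for a
larger error is enough to produce the minimization over couplings and the quadratic ground cost.

\begin{corollary}[certainty at infinite distance]\label{cor:wall}
For an admissible cost, the following are equivalent:
\begin{enumerate}
\item[\emph{(i)}] some pair of beliefs is at infinite distance;
\item[\emph{(ii)}] every certainty is at infinite distance from every other belief;
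\item[\emph{(iii)}] the costs of independent revisions add;
\item[\emph{(iv)}] the Bayes update $p\mapsto p^\ell=\ell p/\!\int\ell\,\dd p$ is an isometry for
 every likelihood $\ell$ bounded away from $0$ and $\infty$;
\item[\emph{(v)}] $d=c\,\dHi$ for some $c>0$.
\end{enumerate}
In that case $d(p,p^\ell)$ is $c$ times the $p$-essential oscillation of $\ln\ell$, and it is at
least $c\,\mathrm{KL}(p^\ell\|p)$.
\end{corollary}

\begin{proof}
For $\dHi$, (i)--(iv) and the formula follow from the definition, and the inequality is
$R_1\le R_\infty$. For $\W$ and $\dFR$, (i)--(iii) fail. So does (iv): a Bayes update sends
$(B_0,B_1)$ to $(B_x,B_{x+1})$, and both distances between these coins tend to $0$ as
$x\to\infty$.
\end{proof}

\noindent Thus an unreachable certainty forces a uniform price of \emph{evidence}: a nat of
log-likelihood ratio costs the same at all priors with the same null sets.

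The next statement drops the assumption on coins, so that it also applies to costs designed for
densities.

\begin{corollary}[costs that are finite on Gaussians]\label{cor:gauss}
Let $d$ be a family of $[0,\infty]$-valued metrics satisfying Definition~\ref{def:cost}(a) and
Q1--Q4. If any two non-degenerate Gaussians on $\R$ are at finite distance, then $d$ is a multiple
of $\W$ or of $\dFR$. In particular $d(\Nor(0,1),\Nor(0,\sigma^2))$ stays bounded as $\sigma\to0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:basic} and Lemma~\ref{lem:coin}(a,b) use only that $d$ has a finite positive value,
so they apply. We check Definition~\ref{def:cost}(b).

If $\theta>0$, the distances $d(\Nor(0,4^{-k}),\Nor(0,4^{-k-1}))$ form a convergent geometric
series. By semicontinuity $d(\Nor(0,1),\delta_0)<\infty$, and by translation
$d(\Nor(1,1),\delta_1)<\infty$. So $\rho\le\rho(0,1)<\infty$.

If $\theta=0$, the indicator of $[0,\infty)$ contracts $d$, being a pointwise limit of Lipschitz
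maps. It sends $\Nor(\mp1,1)$ to $B_{\mp h}$ for some $h>0$. Majority votes give
$d(B_{-h_N},B_{h_N})\le N\,d(B_{-h},B_h)<\infty$ with $h_N\to\infty$, and
Lemma~\ref{lem:coin}(b) concludes.

Theorem~\ref{thm:main} now applies, and distinct Gaussians are not comparable.
\end{proof}

\begin{remark}[the Fisher-weighted transport metric]
The metrics $2(e+cJ)\,g_{\W}$ of \cite{Caraffa}, where $J$ is the Fisher information, are finite
between Gaussians and diverge as $\sigma\to0$. By Corollary~\ref{cor:gauss}, any lower
semicontinuous distance with these two properties violates one of Q1--Q4, whether or not it is
conformal to transport. For these metrics the tension is visible in the identity
$J(p\otimes p')=J(p)+J(p')$: holding an unrelated sharp belief $p'$ raises the local price of
revising $p$.
\end{remark}

\section{Discussion: scope and limits}\label{sec:disc}

Three of the postulates are certainly needed. Without Q1 one may take the $1$-Wasserstein distance
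for the $\ell_1$ ground norm, which is additive on products. Without Q2 one may take total
variation, and without Q4 one may take $\sqrt{\W}$.

\subsection*{What remains conjectural}

We do not know whether Q3 is needed. We conjecture that a cost satisfying Q1, Q2 and Q4 is
already one of the three. The proof above uses Q3 throughout and does not settle this.

\subsection*{What is not claimed}

\begin{itemize}
\item The postulates link all dimensions. We classify nothing in one fixed dimension.
\item Costs are symmetric and defined on all of $\Ptwo$. Distances that fail to be finite both on
 coins and on Gaussians are not classified.
\item The theorem does not say that every application should accept Q1--Q4.
\item The conjectures of \cite{Caraffa} on the boundary, the curvature and the minimizers of its
 conformal metrics are separate questions, not treated here.
\end{itemize}

\section{Related work}\label{sec:related}

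\paragraph{Uniqueness of Fisher--Rao.}
\v{C}encov's theorem \cite{Cencov} has been extended to positive measures \cite{Campbell}, to
general sample spaces \cite{AJLS,Le} and to diffeomorphism invariance \cite{BBM}. Dowty
\cite{Dowty} derives it for exponential families from independent repetitions and the central
limit theorem. These results start from a metric tensor, and their invariances ignore the distance
between states. Matsumoto \cite{Matsumoto} has studied monotone norms on tangent spaces without
assuming an inner product.

\paragraph{Additive divergences.}
The closest result, and our deepest input, is the representation theorem of Mu, Pomatto, Strack
and Tamuz \cite{MPST}. It assumes additivity and contraction under all measurable maps, and it
leaves an infinite-dimensional cone of solutions. In the unit-free case we derive both
hypotheses, for a function of the cost, and show that the length property leaves two rays of that
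cone. The case $\theta>0$ lies outside their setting.

\paragraph{Hilbert's metric.}
Its contraction under positive operators is due to Birkhoff \cite{Birkhoff}. Kohlberg and Pratt
\cite{KP} characterized it among projective metrics, up to a monotone transformation, by that
contraction property. Positive operators include Bayes updates. Here invariance under updates is a
conclusion (Corollary~\ref{cor:wall}).

\paragraph{Axioms for transport.}
Homogeneity and contraction under independent noise are the axioms of Zolotarev's ideal metrics
\cite{Zolotarev}, which form a large class. Wasserstein distances also arise as the largest
metrics obeying a convexity inequality in which the exponent is prescribed \cite{MPP}.
Theorem~\ref{thm:W} assumes no convexity, maximality or exponent.

\paragraph{Borrowed ideas.}
Identifying a functional through its tensor powers follows Aubrun and Nechita's characterization of
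the $L_p$ norms \cite{AN}. Lemma~\ref{lem:power} is essentially Bohnenblust's argument
\cite{Bohnenblust}. Gozlan \cite{Gozlan} used the statistic $T_N$ to characterize dimension-free
concentration. Lemma~\ref{lem:coin}(c) is the reduction to randomized response known in
differential privacy \cite{KOV}, and Lemma~\ref{lem:stair}(a) rests on Efron's monotonicity
theorem \cite{Efron}. The auxiliary coin in Step~3 of Theorem~\ref{thm:W} plays the role of a
catalyst, as in \cite{JP}.

\subsection*{Positioning}

The question, its reading in terms of beliefs, and the roles given to units and to certainty come
from Caraffa \cite{Caraffa}. That work selects a price within a postulated transport class,
whereas Theorem~\ref{thm:main} selects among distances of any form. To our knowledge, the
classification, and each of its three cases under these hypotheses, is new.

\section{Perspectives}

Revision is naturally directed, and both \ref{B:MPST} and the lower bound \eqref{eq:lower} make
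sense without symmetry. This suggests classifying directed costs, where $R_\infty$ is a further
solution. One may also replace the Euclidean product by another norm. The second shortcut uses the
fact that $N$ unit displacements have total length $o(N)$, so the $\ell_1$ product may behave
differently.

\section{Conclusion}

Processing, independence, units and small steps leave three geometries of belief-cost. The cost is
Wasserstein if it depends on the unit of the states, Fisher--Rao if it is bounded, and Hilbert if
certainty is out of reach.

\appendix
\section{Proofs of the structural results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Since $d$ has a finite positive value, $\lambda(ab)=\lambda(a)\lambda(b)$. By Q1,
$\lambda(a)\le1$ for $a\le1$. So $\lambda$ is multiplicative and nondecreasing, hence a
nonnegative power. An $L$-Lipschitz map is a short map followed by a dilation.

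(b) An affine isometric embedding has a short left inverse, so it preserves $d$. This gives the
symmetry of $F$ and $F(t,0)=d(p\otimes\delta_0,q\otimes\delta_0)=t$. Associativity is that of
$\otimes$. The lower bound comes from the two projections, and the upper bound from the triangle
inequality through $q\otimes p'$.

(c) By (a) we may take $L=1$. Suppose first that $f$ is uniform among $f_1,\dots,f_k$. Let $R$
exceed the diameter of $\bigcup_if_i(A)$, and let $m$ be uniform on $\{R,2R,\dots,kR\}$. The map
$(x,iR)\mapsto f_i(x)$ is short on $A\times\operatorname{supp}m$, and it extends by \ref{B:K}. It
sends $(p\otimes m,q\otimes m)$, whose cost is $d(p,q)$, to the required pair. In general, take
independent copies $f_1,f_2,\dots$ of $f$. Almost surely
$\frac1k\sum_{i\le k}(f_i)_\#p\to\mathbb Ef_\#p$ narrowly, and likewise for $q$. Conclude by
semicontinuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
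(a) Apply Lemma~\ref{lem:basic}(c) to the random map $0\mapsto X_0$, $1\mapsto X_1$.

(b) Taking coins for $p_0,p_1$ in (a) shows that every affine map of $[0,1]$ into itself contracts
$\rho$. All three assertions are instances of this.

(c) We may assume $h>0$. Let $u=1/(1+e^h)$ and $v=1-u$. Since $e^{-h}p\le q\le e^hp$, both
\[
 p_0=\frac{vp-uq}{v-u}\qquad\text{and}\qquad p_1=\frac{vq-up}{v-u}
\]
are probability measures. They satisfy $p_u=p$ and $p_v=q$. Apply (a) with any coupling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:straight}]
Let $0<u<v<1$. We first show that the chains from $b_u$ to $b_v$ in Q4 may be taken to consist of
coins.

If $\theta=0$, the indicator of $[\frac12,\infty)$ contracts $d$, since it is a pointwise limit of
Lipschitz maps. Apply it to the chain.

If $\rho(0,1)=\infty$, we claim that every $q$ with $d(b_u,q)<\infty$ is a coin. Otherwise, for
small $\eps$, the Lipschitz map $x\mapsto\min\{1,\operatorname{dist}(x,\{0,1\})/\eps\}$ sends
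$b_u$ to $\delta_0$ and $q$ to a belief $q'$ on $[0,1]$ with an atom at $1$. So
$d(\delta_0,q')<\infty$. Put $q''=\frac12(q'+\delta_1)$. Resetting the state to $1$ with
probability $\frac12$ gives $d(b_{1/2},q'')<\infty$. The beliefs $q',q''$ are comparable, so
$d(q',q'')<\infty$ by Lemma~\ref{lem:coin}(c). Hence $\rho(0,\frac12)<\infty$, and by reflection
$\rho(0,1)<\infty$. This contradiction proves the claim.

Now let $u<w<v$, and take such a chain $b_{w_0},\dots,b_{w_k}$ for a given $\eps$. Some step has
$w_{i-1}\le w<w_i$. By Lemma~\ref{lem:coin}(b), $\rho\le\eps$ on $[w_{i-1},w_i]^2$. It follows that
$\rho(u,w)+\rho(w,v)\le\rho(u,v)+3\eps$, and that $\rho(w,w')\le\eps$ for $w'\in[w,w_i]$. So $\rho$
is additive along $(0,1)$ and right-continuous, and by reflection it is left-continuous. Coins are
therefore straight, with $g(u)=\operatorname{sgn}(u-\frac12)\,\rho(\frac12,u)$.

Finally suppose that coins are straight, and put $\Gamma(t)=-g(e^{-t})$ for $t>0$. The inequality
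$\rho(au,av)\le\rho(u,v)$ shows that $\Gamma$ is midpoint concave. Being continuous, it is
concave. As $\Gamma(\ln2)=0$, there is $C$ such that, for $h\ge0$,
\[
 G(h)=\Gamma\bigl(\ln(1+e^h)\bigr)\le C\ln\frac{1+e^h}2\le Ch .
\]
Lemma~\ref{lem:coin}(c) gives \eqref{eq:dom} with $C_0=2C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
We have $a_{MN}=a_Ma_N$ and, by Lemma~\ref{lem:basic}(b), $1\le a_N\le a_{N+1}$ and $a_N\le N$.
Comparing powers of $N$ with powers of $2$ gives $a_N=N^\kappa$ for some $\kappa\in[0,1]$. The
sequence is unbounded, so $\kappa=1/r$ with $r\in[1,\infty)$. Now
$F(M^{1/r}t,N^{1/r}t)=(M+N)^{1/r}t$ for all $M,N\ge1$ and $t>0$. These pairs of arguments are dense
in the quadrant and $F$ is nondecreasing, so \eqref{eq:power} holds for $s,t>0$. On the axes it is
Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
(a) Convolution preserves log-concavity \cite{Hoggar}. The map
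$(\sigma_k,\sigma_l)\mapsto\sigma_{k+l}$ is short and sends $P^\alpha_x\otimes P^\beta_x$ to
$P^{\alpha*\beta}_x$. So $d_{\alpha*\beta}\le F(d_\alpha,d_\beta)$.

For the converse, the conditional law of $k$ given $k+l=s$ is
$\pi_s(k)\propto\alpha_k\beta_{s-k}$, which does not depend on $x$. Extend $\beta$ by zero.
Log-concavity gives $\beta_{i+1}\beta_j\ge\beta_i\beta_{j+1}$ for $i<j$. So $\pi_{s+1}$ dominates
$\pi_s$ in the likelihood ratio order, hence stochastically. By symmetry, the conditional law of
$l=s-k$ also increases stochastically with $s$. Let $K_s$ be the quantile of $\pi_s$ at a uniform
random level, the same for all $s$. Then $K_s\le K_{s+1}\le K_s+1$. Consequently the random map
\[
 \sigma_s\longmapsto(\sigma_{K_s},\sigma_{s-K_s})
\]
is an isometry. It sends $P^{\alpha*\beta}_x$ to $P^\alpha_x\otimes P^\beta_x$ for every $x$, and
Lemma~\ref{lem:basic}(c) concludes.

(b) The first inequality keeps one term of $Z_\alpha$. For the second, log-concavity provides an
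$x$ at which $\alpha_ke^{kx}$ is the largest of the $M+1$ terms.
\end{proof}

\section{Dependency table}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Statement & Uses, besides Q1--Q3 and Lemmas~\ref{lem:basic}--\ref{lem:coin}\\
\midrule
Straight coins (Lemma~\ref{lem:straight}) & Q4\\
Shortcuts (Proposition~\ref{prop:short}) & Lemmas~\ref{lem:straight}, \ref{lem:stair}\\
Wasserstein (Theorem~\ref{thm:W}) & Lemmas~\ref{lem:straight}, \ref{lem:power};
 Proposition~\ref{prop:short}; Q4\\
Reduction (Lemma~\ref{lem:renyi}) & Lemma~\ref{lem:straight}; \ref{B:Ling}, \ref{B:MPST}\\
Fisher--Rao (Theorem~\ref{thm:FR}) & Lemma~\ref{lem:renyi}; \ref{B:three}\\
Hilbert (Theorem~\ref{thm:H}) & Lemmas~\ref{lem:power}, \ref{lem:renyi};
 Proposition~\ref{prop:short}; Theorem~\ref{thm:FR}; \ref{B:three}\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
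\toprule
Symbol & Meaning\\
\midrule
$b_u$, $B_x$ & coin of bias $u$, coin of log-odds $x$\\
$\rho$, $\Delta$ & cost between coins; $\Delta=\rho(0,1)$\\
$g$, $G$ & arclength along the coins, in terms of bias and of log-odds\\
$\theta$, $r$ & scaling exponent, exponent of the power rule\\
$F$, $t^{[N]}$, $\phi$ & product rule, its $N$-fold iterate, its additive generator\\
$R_t$, $S_t$, $\mu$ & R\'enyi divergence, its symmetrization, the mixing measure\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
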